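\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Phib}{\overline\Phi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp rates of uniform relative stability in Gaussian arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

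\begin{document}
\maketitle

\begin{abstract}
Kartsioukas, Gao and Stoev bounded the rate of concentration of maxima in standard Gaussian triangular arrays by counting large correlations. We show that, uniformly over subsets of coordinates, the rate is governed by another quantity: the largest variance $V(m)$ of an average of at least $m$ entries from one row. For every array with uniformly decreasing dependence, the worst mean relative error of a maximum of $q$ entries lies between $\frac12V(q\log q)$ and $(\frac12+o(1))V(\sqrt q)$, up to terms of order $1/\log q$. Both constants $\frac12$ are optimal. It follows that a non-increasing null sequence with $\delta_q=O(\delta_{q^2})$ is a uniform rate of concentration if and only if $V(q)+1/\log q=O(\delta_q)$. We also confirm the conjecture that Gaussian maxima never concentrate faster than $1/\log q$, and we characterize the uniformly relatively stable log-normal arrays.
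\end{abstract}

\section{Introduction}

The maximum of $p$ independent standard Normal variables is close to the quantile $u_p:=\Phi^{-1}(1-1/p)\sim\sqrt{2\log p}$. The ratio of the two tends to one in probability, which is the \emph{relative stability} of \citet{gnedenko}, and the relative error has order $1/\log p$. Under dependence the ratio may still tend to one, but more slowly. This paper identifies the feature of the covariance that sets the speed.

Let $\cE=\{\epsilon_p(i),\ i\in[p],\ p\in\mathbb N\}$, where $[p]=\{1,\dots,p\}$, be a Gaussian triangular array with standard Normal marginals. For $S\subset[p]$ put $M_S=\max_{i\in S}\epsilon_p(i)$, and write $M_p=M_{[p]}$. The array is \emph{uniformly relatively stable} (URS) if $M_{S_p}/u_{|S_p|}\to1$ in probability whenever $|S_p|\to\infty$. Let $N_\cE(\tau)$ be the supremum, over all entries, of the number of entries in the same row whose correlation with the given one exceeds $\tau$. \citet{gaostoev} proved that URS holds exactly when $N_\cE(\tau)<\infty$ for all $\tau>0$, a condition called \emph{uniformly decreasing dependence} (UDD).

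The main theorem of \citet{kgs}, their Theorem 4.1, quantifies this. If $\cE$ is UDD, $\tau(p)\to0$ and $\alpha(p):=\log N_\cE(\tau(p))/\log p\to0$, then
\begin{equation}\label{e:kgs}
\frac{M_p}{u_p}-1=O_P\Big(\alpha(p)+\tau(p)+\frac1{\log p}\Big),
\end{equation}
and the same holds for subsets of the rows. They leave open whether \eqref{e:kgs} can be improved, and they conjecture that no URS Gaussian array beats the rate $1/\log p$.

We replace the counting function $N_\cE$ by the largest variance of a long average,
\begin{equation}\label{e:V}
V_\cE(m):=\sup_{p\ge m}\ \max_{A\subset[p],\,|A|\ge m}\Var\Big(\frac1{|A|}\sum_{i\in A}\epsilon_p(i)\Big).
\end{equation}
Our main result, Theorem \ref{t:main}, shows that for every UDD array and every $\eta>0$ there is a constant $C$ such that, for all $q\ge3$,
\begin{equation}\label{e:sandwich}
\frac12V_\cE(q\log q)-\frac C{\log q}\ \le\ \sup_{p\ge q}\max_{|S|=q}\E\Big|\frac{M_S}{u_q}-1\Big|\ \le\ \frac{1+\eta}2V_\cE(\sqrt q)+\frac C{\log q}.
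\end{equation}
Neither constant $\frac12$ can be improved. For non-increasing null sequences with $\delta_q=O(\delta_{q^2})$, this gives a necessary and sufficient condition: the maxima concentrate uniformly at rate $\delta_q$ if and only if $V_\cE(q)+1/\log q=O(\delta_q)$ (Theorem \ref{t:iff}). The upper bound applies in particular to the maximum of a full row. The converse needs the supremum over subsets (Remark \ref{r:subsets}).

One consequence is that the term $\alpha(p)$ can be deleted from \eqref{e:kgs}, and the hypothesis $\alpha(p)\to0$ relaxed to $\limsup\alpha(p)<1$. The gain goes further, since $N_\cE$ does not detect the correct rate in general. The examples of Section \ref{s:main} compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Correlations & Bound \eqref{e:kgs} & Present bound\\
\hline
power-law decay & $\log\log p/\log p$ & $1/\log p$\\
decay $(\log k)^{-\nu}$ at lag $k$ & $(\log p)^{-\nu/(\nu+1)}$ & $(\log p)^{-\min(\nu,1)}$\\
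low-rank array of Example \ref{x:rank} & at best $(\log p)^{-1/4}$ & $(\log p)^{-1/2}$\\
\hline
\end{tabular}
\end{center}
Each rate in the last column is attained.

For stationary sequences with regular covariances, finer information is classical; see \citet{berman} and \citet{mittal}. \citet{homccormick} showed how the sample mean drives the maximum in the strongly dependent case, which anticipates the role of \eqref{e:V}. Recently \citet{limuirhead} obtained a Gaussian limit for possibly non-stationary fields with asymptotically flat covariance, centred at the implicit constant $\E M_p$. \citet{tanguy} also controls fluctuations about $\E M_p$, and \citet{lopesyao} give sharp lower-tail exponents at fixed relative deviations. Our difficulty is different. We must locate $\E M_p$ itself to second order, with no geometry on the index set.

The upper bound is proved in two steps. The first bounds $u_p-\E M_p$ by an exponential moment of the correlations. It combines a second moment estimate with Ehrhard's inequality, a use of convexity that we take from \citet{paouris} and \citet{chen}. The second step is deterministic and bounds that moment by $V_\cE$. It combines dependent random choice \citep{foxsudakov} with a spectral regression argument.

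\medskip
\emph{Outline.} Section \ref{s:review} fixes the notation and relates $V_\cE$ to UDD. Section \ref{s:optimal} contains the lower bounds, including the proof of the conjecture. The main results, examples and an application to log-normal arrays are in Section \ref{s:main}. The remaining proofs are in Section \ref{s:proofs}.

\section{Concentration of maxima and variances of averages}\label{s:review}

The interest in subsets comes from high-dimensional inference. To recover the support of a sparse signal by thresholding, one must control the extremes of the noise on the unknown support and on its complement. \citet{gaostoev} used URS for this purpose and derived a phase transition for exact recovery. Rates matter when the noise is a nonlinear function of a Gaussian array, as in Section \ref{s:functions}.

\begin{definition}
For $q\ge3$ and $t>0$ let
\[
R_\cE(q)=\sup_{p\ge q}\max_{|S|=q}\E\Big|\frac{M_S}{u_q}-1\Big|,\qquad
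Q_q(t)=\sup_{p\ge q}\max_{|S|=q}\P\Big(\Big|\frac{M_S}{u_q}-1\Big|>t\Big),
\]
where $S$ ranges over subsets of $[p]$. We say that $M_S/u_q-1=O_P(\delta_q)$ \emph{uniformly} if $\lim_{K\to\infty}\limsup_qQ_q(K\delta_q)=0$. We say that it is $o_P(\delta_q)$ \emph{uniformly} if $Q_q(K\delta_q)\to0$ for every $K>0$.
\end{definition}

A subsequence argument shows that URS is the same as the uniform $o_P(1)$ property.

Most of our estimates concern a single vector. A \emph{standardized Gaussian vector} is a centred Gaussian vector $X=(X_1,\dots,X_q)$, $q\ge3$, with unit variances. Its correlation matrix $(\rho_{ij})$ may be singular. We abbreviate
\[
M=\max_iX_i,\qquad u=u_q,\qquad L=\log q,
\]
and set, for $0<\tau<1$ and real $1\le m\le q$,
\[
N_X(\tau)=\max_i|\{j:\rho_{ij}>\tau\}|,\qquad V_X(m)=\max_{|A|\ge m}\frac1{|A|^2}\sum_{i,j\in A}\rho_{ij}.
\]
If $X$ consists of entries from one row of $\cE$, then $N_X\le N_\cE$ and $V_X\le V_\cE$. A probability vector $w$ with all entries at most $1/n$, where $n\le q$ is an integer, is a mixture of uniform distributions on $n$-element sets. By convexity,
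\begin{equation}\label{e:weights}
\Var\Big(\sum_iw_iX_i\Big)\le V_X(m)\qquad\text{whenever }\max_iw_i\le1/\lceil m\rceil .
\end{equation}
In particular, the maximum defining $V_X(m)$ is attained with $|A|=\lceil m\rceil$.

\begin{lemma}\label{l:udd}
We have $V_\cE(m)\le\tau+N_\cE(\tau)/m$. If $N_\cE(\tau)\ge m$, then $V_\cE(m)\ge\tau^2$. Hence $\cE$ is UDD if and only if $V_\cE(m)\to0$.
\end{lemma}

\begin{proof}
For the first claim, separate the correlations exceeding $\tau$ from the others. For the second, suppose that every entry indexed by $A$ has correlation above $\tau$ with $\epsilon_p(i)$. The average over $A$ then has covariance above $\tau$ with $\epsilon_p(i)$, and the Cauchy--Schwarz inequality applies.
\end{proof}

We shall use some standard facts on the Normal tail $\Phib=1-\Phi$. First, $u^2\le2L$ and $u^2=2L-O(\log L)$. Second, $x\le\phi(x)/\Phib(x)\le x+1$ for $x\ge0$, where $\phi=\Phi'$. Integrating these bounds gives
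\begin{equation}\label{e:tails}
q\Phib(u+t)\le e^{-ut}\quad(t\ge0),\qquad q\Phib(u-t)\le e^{(u+1)t}\quad(0\le t\le u).
\end{equation}
The first inequality and the union bound imply, under any dependence,
\begin{equation}\label{e:upper}
\P(M>u+t)\le e^{-ut},\qquad \E(M-u)_+\le1/u .
\end{equation}
The first inequality in \eqref{e:tails}, with $n$ in place of $q$, also gives
\begin{equation}\label{e:quantiles}
u_q-u_n\le\frac{\log(q/n)}{u_n},\qquad 3\le n\le q .
\end{equation}

\section{Limits on the rate of concentration}\label{s:optimal}

There are two obstructions to fast concentration. The first is present in every Gaussian vector. Weaker forms of it follow from the variance bound of \citet{dez} and the anti-concentration inequality of \citet{cck}. The form conjectured by \citet{kgs} is a short consequence of the inequality of \citet{sidak}, which states that $\P(\max_i|X_i|\le x)\ge\prod_i\P(|X_i|\le x)$ for centred Gaussian vectors.

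\begin{proposition}\label{p:conj}
For every $t>0$,
\[
\liminf_{q\to\infty}\ \inf_X\ \P\Big(\frac M{u_q}<1-\frac t{\log q}\Big)\ge\exp(-2e^{2t}),
\]
where the infimum is over standardized Gaussian vectors of length $q$. Consequently, for any Gaussian array with standard marginals, $\P(|M_p/u_p-1|>\delta_p)\to0$ implies $\delta_p\log p\to\infty$.
\end{proposition}

\begin{proof}
Let $x=u(1-t/L)$. By \eqref{e:tails}, $q\Phib(x)\le e^{t(u+1)u/L}\to e^{2t}$. Since $M$ has no atoms, \v Sid\'ak's inequality gives $\P(M<x)\ge(1-2\Phib(x))^q$. This proves the first claim, which in turn excludes $\delta_p\le t/\log p$ along any subsequence.
\end{proof}

The second obstruction is a common factor.

\begin{lemma}\label{l:factor}
Let $\xi$ be standard Normal and jointly Gaussian with $X$. Suppose that $\Cov(X_i,\xi)\ge b\ge0$ for all $i$. Then
\[
1-\frac{\E M}u\ge\frac{b^2}2-\frac3{2u^2},\qquad
\P\Big(1-\frac Mu\ge\frac{b^2}2-\frac5{2u^2}\Big)\ge\frac15 .
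\]
\end{lemma}

\begin{proof}
Write $X_i=b_i\xi+(1-b_i^2)^{1/2}Y_i$, where $b_i=\Cov(X_i,\xi)$ and each $Y_i$ is standard Normal. Let $\zeta=(\max_iY_i-u)_+$ and $s_i=b_i-b\ge0$. Then
\[
X_i\le b_i\xi+u\Big(1-\frac{b_i^2}2\Big)+\zeta
\le u\Big(1-\frac{b^2}2\Big)+b\xi+\Big(s_i\xi-\frac{us_i^2}2\Big)+\zeta .
\]
Therefore $M\le u(1-b^2/2)+b\xi+\xi^2/(2u)+\zeta$. Taking expectations and using \eqref{e:upper} gives the first claim. The second follows on the event $\{-1\le\xi\le0,\ \zeta\le2/u\}$, whose probability is at least $\Phi(1)-\frac12-e^{-2}>\frac15$.
\end{proof}

An average with large variance acts as such a factor for many of its own terms.

\begin{proposition}\label{p:lower}
There is an absolute constant $C$ such that, for every Gaussian array with standard marginals and every $q\ge3$,
\[
R_\cE(q)\ge\frac12V_\cE(q\log q)-\frac C{\log q}.
\]
Moreover, if $Q_q(t)<1/5$, then $t\ge\frac12V_\cE(q\log q)-C/\log q$.
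\end{proposition}

\begin{proof}
Let $A\subset[p]$ with $|A|\ge qL$, and let $\sigma^2$ be the variance of the average of $\epsilon_p$ over $A$. It suffices to prove both claims with $\sigma^2$ in place of $V_\cE(qL)$, and we may assume $\sigma>1/L$.

Let $\xi$ be that average divided by $\sigma$. The numbers $b_i=\Cov(\epsilon_p(i),\xi)$, $i\in A$, are at most one and have mean $\sigma$. Let $S$ index the $q$ largest of them. Then $\sigma\le q/|A|+(\min_{i\in S}b_i)_+$, so $b_i\ge b:=\sigma-1/L$ for all $i\in S$. Apply Lemma \ref{l:factor} to $(\epsilon_p(i))_{i\in S}$ and note that $b^2\ge\sigma^2-2/L$.
\end{proof}

\section{Sharp rates of uniform relative stability}\label{s:main}

\subsection{Gaussian arrays}

The main result says that the two obstructions of Section \ref{s:optimal} account for the uniform rate.

\begin{theorem}\label{t:main}
Let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For each $\gamma\in[1/2,1)$ there are $\kappa\in(0,1)$ and $C<\infty$, depending only on $\eta$ and $\gamma$, such that every standardized Gaussian vector of length $q\ge3$ satisfies
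\begin{equation}\label{e:main}
\E\Big|\frac M{u_q}-1\Big|\le\frac{1+\eta}{4(1-\gamma)}\,V_X(q^\gamma)+C\,\frac{\log(eN_X(\kappa))}{\log q}.
\end{equation}
\item[(b)] For every UDD array $\cE$ there is $C=C(\eta,\cE)$ such that, for all $q\ge3$,
\[
\frac12V_\cE(q\log q)-\frac C{\log q}\le R_\cE(q)\le\frac{1+\eta}2V_\cE(\sqrt q)+\frac C{\log q}.
\]
\end{enumerate}
\end{theorem}

Example \ref{x:log} shows that both constants $\frac12$ in (b) are optimal. Example \ref{x:rank} shows that the constant $1/(4(1-\gamma))$ in (a) is optimal for every $\gamma\in[1/2,1)$. Thus $\sqrt q$ is the largest power of $q$ for which \eqref{e:main} holds with the leading constant $\frac12$.

The gap between the arguments $\sqrt q$ and $q\log q$ does not affect rates on the logarithmic scale. Call a positive sequence $\delta_q$ \emph{regular} if it is non-increasing, tends to zero, and satisfies $\delta_q=O(\delta_{q^2})$. Examples are $(\log q)^{-\nu}$, $\log\log q/\log q$ and $1/\log\log q$, for large $q$.

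\begin{theorem}\label{t:iff}
Let $\cE$ be any Gaussian array with standard marginals, and let $\delta_q$ be regular. Then
\begin{align*}
M_S/u_q-1=O_P(\delta_q)\text{ uniformly}&\iff V_\cE(q)+1/\log q=O(\delta_q),\\
M_S/u_q-1=o_P(\delta_q)\text{ uniformly}&\iff V_\cE(q)+1/\log q=o(\delta_q).
\end{align*}
\end{theorem}

Theorem \ref{t:main} rests on a bound that is useful in its own right. For $\kappa\in(0,1)$ define
\[
D_X(\kappa)=\log\Big(1+\frac1{q^2}\sum_{i,j:\ \rho_{ij}\le\kappa}q^{2\rho_{ij}}\Big).
\]

\begin{proposition}\label{p:moment}
For $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for every $0<\kappa\le\eta/1000$ and every standardized Gaussian vector of length $q\ge3$,
\[
\E\Big|\frac M{u_q}-1\Big|\le\frac{(1+\eta)D_X(\kappa)}{4\log q}+C\,\frac{\log(eN_X(\kappa))}{\log q}.
\]
\end{proposition}

The proofs of these three results are in Section \ref{s:proofs}. We first record what they give in the terms of \eqref{e:kgs}.

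\begin{corollary}\label{c:N}
Let $\cE$ be UDD, and let $\tau(q)>0$ satisfy $N_\cE(\tau(q))\le q^a$ for some $a<1$ and all large $q$. Then, for every $\eta\in(0,1)$,
\[
R_\cE(q)\le\frac{1+\eta}2\,\tau(q)+O\Big(\frac1{\log q}\Big).
\]
\end{corollary}

\begin{proof}
Take $\kappa=\min\{\eta/1000,(1-a)/2\}$, and let $X$ consist of $q$ entries from one row. For large $q$, at most $q^{1+a}$ ordered pairs have correlation above $\tau(q)$. Hence
\[
D_X(\kappa)\le\log\big(1+q^{2\tau(q)}+q^{a-1+2\kappa}\big)\le2\tau(q)\log q+\log3 .
\]
Apply Proposition \ref{p:moment}.
\end{proof}

\begin{remark}\label{r:subsets}
The converse statements concern the worst subset, as does URS itself, and they fail for the full row. Indeed, if half of the entries in each row are independent, then $M_p/u_p-1=O_P(1/\log p)$ however the other half are correlated.
\end{remark}

\begin{example}[\emph{Power-law decay}]
Suppose that, after relabelling each row, $\Cov(\epsilon_p(i),\epsilon_p(j))\le c|i-j|^{-\beta}$ for $i\ne j$, with $\beta>0$. For $\tau(q)=1/\log q$ we have $N_\cE(\tau(q))=O((\log q)^{1/\beta})$. Corollary \ref{c:N} and Proposition \ref{p:conj} show that $R_\cE(q)$ has exact order $1/\log q$.
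\end{example}

\begin{example}[\emph{Logarithmic decay}]\label{x:log}
Suppose that, after relabelling each row,
\begin{equation}\label{e:logdecay}
\Cov(\epsilon_p(i),\epsilon_p(j))\le c(\log|i-j|)^{-\nu},\qquad|i-j|\ge2,
\end{equation}
with $\nu>0$. For $0<a<1$ and $\tau(q)=c(a\log q)^{-\nu}$ we have $N_\cE(\tau(q))\le2q^a+3$. Letting $a\uparrow1$ in Lemma \ref{l:udd} and Corollary \ref{c:N}, we obtain
\[
V_\cE(q)\le(c+o(1))(\log q)^{-\nu},\qquad
R_\cE(q)\le\Big(\frac c2+o(1)\Big)(\log q)^{-\nu}+O\Big(\frac1{\log q}\Big).
\]
For $\nu\ge1$ the order is therefore exactly $1/\log q$.

For $\nu<1$, consider the stationary sequence with covariance
\begin{equation}\label{e:polya}
\rho(k)=(\log(e+|k|))^{-\nu},
\end{equation}
which exists by P\'olya's criterion and satisfies \eqref{e:logdecay} with $c=1$. Averaging over a block shows that $V_\cE(q)\ge\rho(q)$, so $V_\cE(q)\sim(\log q)^{-\nu}$. Lemma \ref{l:factor} applies to the full row, with $\xi$ the standardized row average and $b=\rho(q)/V_\cE(q)^{1/2}$. Thus
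\[
R_\cE(q)\sim1-\frac{\E M_q}{u_q}\sim\frac12(\log q)^{-\nu},
\]
in agreement with \citet{mittal}. So the constant $\frac12$ is optimal in Corollary \ref{c:N} and in the lower bound of Theorem \ref{t:main}(b). Since $V_\cE(\sqrt q)\sim2^\nu(\log q)^{-\nu}$ and $\nu$ can be arbitrarily small, it is optimal in the upper bound too.
\end{example}

\begin{example}[\emph{Low-rank arrays}]\label{x:rank}
Fix $\gamma\in[1/2,1)$ and put $n=\lceil L^{3/2}\rceil$. Draw $e_1,\dots,e_q$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Given these vectors, let $X_i=\langle e_i,g\rangle$, with $g$ standard Gaussian in $\R^n$. With probability tending to one,
\begin{equation}\label{e:rank}
\max_{i\ne j}\rho_{ij}\le3\sqrt{L/n},\qquad N_X\big(\tfrac12\sqrt{L/n}\big)\ge\sqrt q,\qquad V_X(q^\gamma)\le(1+o(1))\frac{2(1-\gamma)L}n .
\end{equation}
The first bound follows from Hoeffding's inequality. For the second, the events $\{\rho_{1j}>\frac12\sqrt{L/n}\}$, $j\ge2$, are independent, and each has probability $q^{-1/8+o(1)}$ by the moderate deviation principle \citep[Theorem 3.7.1]{dz}.

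For the third, let $|A|=m=\lceil q^\gamma\rceil$, and let $\bar e_A$ be the average of the $e_i$ over $A$. The coordinates of $\sqrt{nm}\,\bar e_A$ are independent and $1$-subgaussian. Hence, for $0<\theta<1$,
\[
\P(\|\bar e_A\|^2>v)\le(1-\theta)^{-n/2}e^{-\theta nmv/2}.
\]
Take $\theta=1-1/L$ and $v=2(\log(q/m)+2)/(\theta n)$. The sum over the at most $(eq/m)^m$ sets $A$ is at most $L^{n/2}e^{-m}\to0$.

For each large $q$, fix vectors satisfying \eqref{e:rank} and use $X$ as the $q$-th row of an array. This array is UDD by the first bound in \eqref{e:rank}. By the second, the expression in \eqref{e:kgs} is at least of order $L^{-1/4}$ for every choice of $\tau$. By the third, \eqref{e:main} gives
\[
\E|M/u-1|\le(1+o(1))\frac L{2n}\sim\frac12L^{-1/2}.
\]

This bound is asymptotically exact. Let $T=\max_i\langle e_i,g/\|g\|\rangle_+$, which is independent of $\|g\|$, so that $\E M\le(n\E T^2)^{1/2}$. The spherical cap bound gives $\P(T>t)\le q(1-t^2)^{(n-1)/2}$. Thus $\Lambda=-\frac{n-1}2\log(1-T^2)$ satisfies $\P(\Lambda>L+y)\le e^{-y}$, and $\E\Lambda\le L+1$. By Jensen's inequality,
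\[
n\E T^2\le n\big(1-e^{-2(L+1)/(n-1)}\big)=2L\big(1-L/n+O(1/L)\big).
\]
Since $u^2=2L-O(\log L)$, we conclude that
\[
1-\frac{\E M}u\ge(1-o(1))\frac L{2n}\ge(1-o(1))\frac{V_X(q^\gamma)}{4(1-\gamma)} .
\]
The last term of \eqref{e:main} is $O(1/L)=o(L/n)$ here, so the leading constant in \eqref{e:main} cannot be lowered.
\end{example}

\subsection{Functions of Gaussian arrays}\label{s:functions}

For $0<\lambda<2$ let $f_\lambda(x)=\exp(\sign(x)|x|^\lambda)$. The case $\lambda=1$ gives log-normal arrays. The transformed array is URS if $f_\lambda(M_{S_p})/f_\lambda(u_{|S_p|})\to1$ in probability whenever $|S_p|\to\infty$. \citet{kgs} gave sufficient conditions for this. Theorem \ref{t:iff} settles the question.

\begin{corollary}\label{c:lognormal}
Let $\cE$ be a Gaussian array with standard marginals, and let $0<\lambda<2$. The array $\{f_\lambda(\epsilon_p(i))\}$ is URS if and only if $V_\cE(q)=o((\log q)^{-\lambda/2})$.
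\end{corollary}

\begin{proof}
With $q=|S|$, we have
\[
\log\frac{f_\lambda(M_S)}{f_\lambda(u_q)}=u_q^\lambda\big(\sign(M_S)|M_S/u_q|^\lambda-1\big).
\]
Since $u_q\to\infty$, this tends to zero in probability if and only if $u_q^\lambda(M_S/u_q-1)$ does. Apply the second part of Theorem \ref{t:iff} with $\delta_q=(\log q)^{-\lambda/2}$, noting that $1/\log q=o(\delta_q)$.
\end{proof}

\begin{remark}
Under \eqref{e:logdecay}, the transformed array is URS for $\nu>\lambda/2$. For $\nu\le\lambda/2$, the sequence \eqref{e:polya} is a counterexample. The log-normal threshold is therefore $\nu=1/2$. Corollary 4.2 in the arXiv version of \citet{kgs} cited below states that $\nu>1/3$ suffices. The argument given there requires $\nu/(\nu+1)>1/2$, that is, $\nu>1$, and \eqref{e:polya} shows that the statement fails for $1/3<\nu\le1/2$.
\end{remark}

\section{Technical proofs}\label{s:proofs}

By \eqref{e:upper},
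\begin{equation}\label{e:split}
\E|M-u|=2\E(M-u)_++(u-\E M)\le\frac2u+(u-\E M).
\end{equation}
The task is thus to bound $\E M$ from below. Since $\E M\ge0$, \eqref{e:split} also shows that $\E|M/u-1|$ is bounded by an absolute constant.

\subsection{From exponential moments to the expected maximum}

The second moment method applies poorly to $M$ itself, so we use a lower level that is still a convex function of $X$. For $w\in\R^q$ and $K>0$, let $\ell_K(w)$ be the unique solution $\ell$ of $\sum_i(w_i-\ell)_+=K$. Equivalently,
\[
\ell_K(w)=\max_{\emptyset\ne A\subset[q]}\frac1{|A|}\Big(\sum_{i\in A}w_i-K\Big),
\]
so $\ell_K$ is convex and Lipschitz. Put
\[
W_i=u(X_i-u),\qquad H(y)=\sum_i(W_i+y)_+,\qquad\Delta=u(u-\E M)=-\E\max_iW_i .
\]
Then
\begin{equation}\label{e:dual}
\{\ell_K(W)>-y\}=\{H(y)>K\}.
\end{equation}

The first lemma shows that $\ell_K(W)$ lies, on average, at least about $\log K$ below the maximum. Its proof uses the degrees-of-freedom computation for projections onto convex sets, as in \citet{meyer}. Tail bounds for gaps between Gaussian order statistics, obtained by other methods, are given by \citet{shen}.

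\begin{lemma}\label{l:spacing}
Let $\kappa\in(0,1)$. Suppose that $\rho_{ij}\le\kappa$ for all $i\ne j$ and that $\Delta\ge0$. Then, for all $K>0$,
\[
\E\ell_K(W)\le-\Delta-(1-\kappa)\log(1+K).
\]
\end{lemma}

\begin{proof}
Let $G_i=(W_i-\ell_K(W))_+$, $A=\{i:G_i>0\}$ and $n_K=|A|\ge1$. If $W_i=\ell_K(W)$, then $W_i-|A|^{-1}\sum_{j\in A}W_j=-K/|A|$. For each fixed $i$ and $A$, the left side is a centred, possibly degenerate, Gaussian variable, so this event has probability zero. Hence, almost surely, $A$ is locally constant as a function of $X$, and
\[
\frac{\partial G_i}{\partial X_j}=u\,\mathbf 1\{i,j\in A\}\Big(\mathbf 1\{i=j\}-\frac1{n_K}\Big).
\]
The $G_i$ are Lipschitz, non-negative and sum to $K$. Gaussian integration by parts gives
\[
Ku\ge K\,\E M\ge\E\sum_iX_iG_i=u\,\E\Big[n_K-\frac1{n_K}\sum_{i,j\in A}\rho_{ij}\Big]\ge u(1-\kappa)\,\E(n_K-1).
\]
Thus $\E n_K\le1+K/(1-\kappa)$.

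The map $K\mapsto\ell_K(W)$ is continuous and piecewise linear with slope $-1/n_K$, and it tends to $\max_iW_i$ as $K\downarrow0$. By Jensen's inequality,
\[
\E\big[\max_iW_i-\ell_K(W)\big]=\int_0^K\E\frac1{n_t}\,dt\ge\int_0^K\frac{dt}{1+t/(1-\kappa)}\ge(1-\kappa)\log(1+K).\qedhere
\]
\end{proof}

Next we estimate two moments of $H$, using a bivariate bound of the type introduced by \citet{berman}. Let
\[
D=\log\Big(1+\frac1{q^2}\sum_{i\ne j}e^{u^2\rho_{ij}}\Big).
\]

\begin{lemma}\label{l:moments}
Suppose that $u\ge2$ and $\rho_{ij}\le1/2$ for all $i\ne j$. There are absolute constants $c_1,C_1>0$ such that, for $0\le y\le u^2/2$,
\[
\E H(y)\ge c_1e^{y-y^2/(2u^2)},\qquad\E H(y)^2\le C_1e^{2y+D}.
\]
\end{lemma}

\begin{proof}
Let $x=u-y/u\in[u/2,u]$, so that $H(y)=u\sum_i(X_i-x)_+$. Below, $\asymp$ denotes equality up to absolute constant factors. We have
\[
q\phi(x)=q\phi(u)e^{y-y^2/(2u^2)}\asymp u\,e^{y-y^2/(2u^2)}
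\]
and, for $k=1,2$,
\[
\E(X_i-x)_+^k=\phi(x)\int_0^\infty z^ke^{-xz-z^2/2}\,dz\asymp\phi(x)x^{-k-1}.
\]
This proves the first claim. It also bounds the diagonal part of $\E H(y)^2$ by $Ce^y$.

Let $i\ne j$ and $\rho=\rho_{ij}$. If $\rho=-1$, then $(X_i-x)_+(X_j-x)_+=0$. Otherwise, the density of $(X_i,X_j)$ at $(x+z,x+z')$ is at most
\[
\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{x^2+x(z+z')}{1+\rho}\Big),
\]
as one sees by dropping the terms quadratic in $(z,z')$. Integrate against $zz'$ over $z,z'>0$ and use $1/(1+\rho)\ge1-\rho$. This gives
\[
u^2\,\E(X_i-x)_+(X_j-x)_+\le\frac{u^2(1+\rho)^4}{x^4\sqrt{1-\rho^2}}\,\phi(x)^2e^{x^2\rho}\le\frac{Ce^{2y}}{q^2}\big(1+e^{u^2\rho}\big).
\]
Summing over $i\ne j$ completes the proof.
\end{proof}

We need two facts about a convex Lipschitz function $F$ of a centred Gaussian vector. The map $w\mapsto\Phi^{-1}(\P(F\le w))$ is concave \citep{ehrhard}, and $\P(F\le\E F)\ge1/2$ \citep{kwapien}. If $\E F\le0$, this map is therefore non-negative at $w=0$. By concavity, for $t,w_0>0$,
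\begin{equation}\label{e:ehrhard}
\P(F>w_0)\le\Phib(t)\quad\Longrightarrow\quad\P(F>w)\le\exp\Big(-\frac{t^2w^2}{2w_0^2}\Big)\quad\text{for }0\le w\le w_0 .
\end{equation}

The model for the next result is the inequality $\E F\ge2\log\E e^F-\frac12\log\E e^{2F}$, which follows from Theorem 1 of \citet{chen}. We work with tails, because Lemma \ref{l:moments} controls $H$ and not the exponential moments of $\ell_K$.

\begin{proposition}\label{p:core}
Let $0<\theta\le1/10$. If $\rho_{ij}\le\theta/100$ for all $i\ne j$, then
\[
\Delta\le\frac{1+\theta}{2(1-\theta)}\,D+C(\theta).
\]
\end{proposition}

\begin{proof}
Put $\kappa=\theta/100$ and
\[
d=\frac{D+d_0}{2(1-\theta)},
\]
where $d_0$ is a large constant depending only on $\theta$. Thus $d\ge d_0/2$ and $D\le2(1-\theta)d$. Since $\Delta\le u^2$, we may assume that $q$ exceeds a threshold depending only on $\theta$. As $D\le1+\kappa u^2$, we may then assume that $u\ge2$ and $d\le\theta u^2/160$. Lemma \ref{l:moments} now applies for $0\le y\le4d$, and it yields
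\begin{equation}\label{e:firstmoment}
e^{-4d}\,\E H(4d)\ge c_1e^{-8d^2/u^2}\ge c_1e^{-\theta d/20}.
\end{equation}
Suppose that $\Delta>(1+\theta)d$. We shall contradict \eqref{e:firstmoment}.

Fix $z\in[-d,3d]$, and let
\[
K=e^{4d+z},\qquad F=\ell_K(W)+\log K+d .
\]
This is a convex Lipschitz function of $X$. By Lemma \ref{l:spacing}, $\E F\le-\Delta+7\kappa d+d\le0$. By \eqref{e:dual},
\[
\{F>4d\}=\{H(d+z)>K\},\qquad\{F>d+z\}=\{H(4d)>K\}.
\]
Markov's inequality and Lemma \ref{l:moments} give
\[
\P(F>4d)\le C_1e^{2(d+z)+D}K^{-2}=C_1e^{D-6d}\le C_1e^{-(4+2\theta)d}\le\Phib\big(\sqrt{2(4+\theta)d}\,\big),
\]
where the last step holds if $d_0$ is large enough. Apply \eqref{e:ehrhard} with $w_0=4d$ and $w=d+z$. We obtain
\[
e^z\,\P\big(H(4d)>e^{4d+z}\big)\le\exp\Big(w-d-\frac{(4+\theta)w^2}{16d}\Big)\le\exp\Big(-\frac{\theta d}{4+\theta}\Big)\le e^{-\theta d/5}.
\]

For $z>3d$, Lemma \ref{l:moments} bounds the same expression by $C_1e^{D-z}$. For $z<-d$ it is at most $e^z$. Therefore
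\[
e^{-4d}\,\E H(4d)=\int_{-\infty}^\infty e^z\,\P\big(H(4d)>e^{4d+z}\big)\,dz\le e^{-d}+4d\,e^{-\theta d/5}+C_1e^{-d}.
\]
If $d_0$ is large enough, this contradicts \eqref{e:firstmoment}. Hence $\Delta\le(1+\theta)d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:moment}]
Let $\theta=\eta/10$ and $N=N_X(\kappa)$. Since $\E|M/u-1|$ is bounded, the claim holds for a suitable $C(\eta)$ if $N>q^\theta$, or if $q$ is below a threshold depending on $\eta$. Assume that neither is the case.

We use the greedy packing of \citet{gaostoev}, but only at the fixed level $\kappa$. Select an index, discard all indices having correlation above $\kappa$ with it, and repeat. This produces a set $T$ of size $n\ge q/N\ge q^{1-\theta}$ on which $\rho_{ij}\le\kappa\le\theta/100$ for $i\ne j$. As $q$ is large, $u_n^2\ge2(1-2\theta)L$.

Let $D_T$ denote the quantity $D$ for the vector $(X_i)_{i\in T}$. Since $e^{u_n^2\rho}\le1+q^{2\rho}$, we have $D_T\le D_X(\kappa)+\log(2N^2)$. By \eqref{e:quantiles} and Proposition \ref{p:core},
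\[
u-\E M\le(u-u_n)+\Big(u_n-\E\max_{i\in T}X_i\Big)\le\frac1{u_n}\Big(\log N+\frac{1+\theta}{2(1-\theta)}D_T+C(\theta)\Big).
\]
Divide by $u\ge u_n$ and use \eqref{e:split}. The result follows because
\[
\frac{1+\theta}{(1-\theta)(1-2\theta)}\le1+10\theta=1+\eta.\qedhere
\]
\end{proof}

\subsection{From variances of averages to exponential moments}

Let $r(\tau)=q^{-2}|\{(i,j):\rho_{ij}>\tau\}|$, with the diagonal included. The next lemma shows that many moderately large correlations force a long average with large variance. We condition a random index on several of its neighbours, as in dependent random choice \citep{foxsudakov}. Conditioning is also combined with spectral information in the correlation rounding of \citet{brs}.

\begin{lemma}\label{l:pairs}
Let $\tau,\beta\in(0,1)$, $1\le m\le q$ and $b\ge1$, and let $k\ge2$ be an integer. If
\begin{equation}\label{e:dense}
\Big(\frac4{r(\tau)}\Big)^k\le\frac{\beta q}{\lceil m\rceil},
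\end{equation}
then
\[
\tau\le b\big(V_X(m)+\beta\big)+\frac1{4b(k-1)} .
\]
\end{lemma}

\begin{proof}
Write $r=r(\tau)>0$, and choose unit vectors $e_i\in\R^q$ with $\langle e_i,e_j\rangle=\rho_{ij}$. Call $i$ and $j$ neighbours if $\rho_{ij}>\tau$; each index is its own neighbour.

\emph{Step 1: a reversible chain.} Repeatedly delete an index having fewer than $rq/4$ neighbours among the remaining indices. Each deletion removes fewer than $rq/2$ ordered pairs of neighbours, so at least $rq^2/2$ such pairs survive. Each surviving index $j$ has $n_j\ge rq/4$ surviving neighbours.

Let $P$ be the transition matrix that moves a surviving index to a uniformly chosen surviving neighbour. It is reversible for the law $\mu(j)=n_j/\sum_in_i$, and
\[
\mu(j)\le\frac2{rq},\qquad P(j,i)\le\frac4{rq}.
\]
Let $J$ have law $\mu$. Given $J$, let $I_1,\dots,I_k$ be independent with law $P(J,\cdot)$. Put $I=(I_1,\dots,I_k)$ and $\hat e=\E[e_J\mid I]$.

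\emph{Step 2: an upper bound on $\hat e$.} Each value of $(J,I)$ has probability at most $(4/r)^kq^{-k-1}$. The values of $I$ that have probability below $\beta q^{-k}$ carry total probability at most $\beta$. Given any other value of $I$, the conditional law of $J$ has all its atoms at most $(4/r)^k/(\beta q)\le1/\lceil m\rceil$, by \eqref{e:dense}. From \eqref{e:weights} and $\|\hat e\|\le1$ we obtain
\begin{equation}\label{e:posterior}
\E\|\hat e\|^2\le V_X(m)+\beta .
\end{equation}

\emph{Step 3: a lower bound on $\hat e$.} Let $(f_a)$ be an orthonormal basis of $L^2(\mu)$ with $Pf_a=t_af_a$, where $t_a\in[-1,1]$. For surviving $j$, expand $e_j=\sum_af_a(j)c_a$ with $c_a\in\R^q$. Then
\begin{equation}\label{e:spectral}
\sum_a\|c_a\|^2=1,\qquad\sum_at_a\|c_a\|^2=\E\langle e_J,e_{I_1}\rangle>\tau .
\end{equation}
Put $Y_a=k^{-1}\sum_{l=1}^kf_a(I_l)$. Each $I_l$ has law $\mu$. Conditioning on $J$ therefore gives
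\[
\E[Y_aY_{a'}]=\mathbf 1\{a=a'\}\,\frac{1+(k-1)t_a^2}k,\qquad\E[\hat e\,Y_a]=\E[e_JY_a]=t_ac_a .
\]
By Bessel's inequality, applied to each coordinate of $\hat e$,
\begin{equation}\label{e:bessel}
\E\|\hat e\|^2\ge\sum_a\psi(t_a)\|c_a\|^2,\qquad\psi(t):=\frac{kt^2}{1+(k-1)t^2}.
\end{equation}

\emph{Step 4: comparison.} For $t\le0$ we have $t-b\psi(t)\le0$. For $0\le t\le1$, since $b\ge1$,
\[
1-bkt+(k-1)t^2\le(1-t)\big(1-b(k-1)t\big).
\]
Hence
\[
t-b\psi(t)=\frac{t\,(1-bkt+(k-1)t^2)}{1+(k-1)t^2}\le t\big(1-b(k-1)t\big)_+\le\frac1{4b(k-1)} .
\]
Set $t=t_a$, multiply by $\|c_a\|^2$ and sum over $a$. The claim follows from \eqref{e:posterior}, \eqref{e:spectral} and \eqref{e:bessel}.
\end{proof}

\begin{proposition}\label{p:DV}
Let $\eta\in(0,1)$ and $\gamma\in[1/2,1)$. There are $\kappa_1\in(0,1)$ and $C<\infty$, depending only on $\eta$ and $\gamma$, such that for all $0<\kappa\le\kappa_1$,
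\[
D_X(\kappa)\le\frac{1+\eta}{1-\gamma}\,V_X(q^\gamma)\log q+C .
\]
\end{proposition}

\begin{proof}
Since $D_X$ is non-decreasing, it suffices to treat $\kappa=\kappa_1$. Put
\[
b=\frac{1+\eta}{2(1-\gamma)}\ge1,\qquad s=(1-\gamma)L-\log(2L),\qquad\tau_0=b\Big(V_X(q^\gamma)+\frac1L\Big).
\]
Choose $\kappa$ so small that $2(1+\eta)/(1+8b\kappa)>2+\eta$. Since $D_X(\kappa)\le\log(1+q^2)$, we may assume that $q$ is large enough for
\[
\frac{4bs}{1+8b\kappa}\ge(2+\eta)L .
\]

Let $0<x\le\kappa$ with $\tau_0+x<1$, and set $k=\lfloor1/(4bx)\rfloor+2$. Then $x>1/(4b(k-1))$. The conclusion of Lemma \ref{l:pairs} therefore fails for $\tau=\tau_0+x$, $m=q^\gamma$ and $\beta=1/L$, and so does \eqref{e:dense}. As $\beta q/\lceil m\rceil\ge e^s$ and $1/k\ge4bx/(1+8b\kappa)$, we get
\[
r(\tau_0+x)\le4e^{-s/k}\le4e^{-(2+\eta)Lx}.
\]
This bound also holds if $\tau_0+x\ge1$, when $r(\tau_0+x)=0$. Consequently,
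\[
\frac1{q^2}\sum_{\rho_{ij}\le\kappa}e^{2L\rho_{ij}}\le e^{2L\tau_0}\Big(1+\int_0^\kappa2Le^{2Lx}\,r(\tau_0+x)\,dx\Big)\le e^{2L\tau_0}\Big(1+\frac8\eta\Big).
\]
Thus $D_X(\kappa)\le2bL\,V_X(q^\gamma)+2b+\log(2+8/\eta)$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{t:main}]
Apply Propositions \ref{p:moment} and \ref{p:DV} with $\eta/3$ in place of $\eta$, and with a value of $\kappa$ admissible in both. Since $(1+\eta/3)^2\le1+\eta$, part (a) follows.

For the upper bound in (b), apply (a) with $\gamma=1/2$ to $X=(\epsilon_p(i))_{i\in S}$, and use $V_X\le V_\cE$ and $N_X(\kappa)\le N_\cE(\kappa)<\infty$. The lower bound is Proposition \ref{p:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
By regularity, there is $C_0$ such that $\delta_{\lceil\sqrt q\,\rceil}\le C_0\delta_q$ for all large $q$.

Suppose that $V_\cE(q)+1/\log q=O(\delta_q)$. Then $V_\cE(q)\to0$, so $\cE$ is UDD by Lemma \ref{l:udd}. Moreover, $V_\cE(\sqrt q)=V_\cE(\lceil\sqrt q\,\rceil)=O(\delta_q)$. Theorem \ref{t:main}(b) gives $R_\cE(q)=O(\delta_q)$, and Markov's inequality gives the uniform $O_P$ bound. The same argument works with $o$ in place of $O$.

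For the converse, let $c_2=\frac12\exp(-2e^2)<\frac15$, and suppose that $K>0$ satisfies
\begin{equation}\label{e:K}
\limsup_{q\to\infty}Q_q(K\delta_q)<c_2 .
\end{equation}
Proposition \ref{p:conj}, with $t=1$, shows that $1/\log q\le K\delta_q$ for large $q$. Proposition \ref{p:lower} then gives $V_\cE(q\log q)\le CK\delta_q$ for large $q$, with $C$ absolute.

For large $n$, the integer $q=\lceil\sqrt n\,\rceil$ satisfies $q\log q\le n$. Since $V_\cE$ is non-increasing,
\[
\limsup_{n\to\infty}\frac{V_\cE(n)+1/\log n}{\delta_n}\le(CC_0+1)K .
\]
The uniform $O_P$ property gives \eqref{e:K} for some $K$, and the uniform $o_P$ property gives it for every $K>0$. This proves both converse implications.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Barak et~al.(2011)]{brs}
Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. arXiv:1104.4680

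\bibitem[Berman(1964)]{berman}
Berman SM (1964) Limit theorems for the maximum term in stationary sequences. Ann Math Statist 35:502--516

\bibitem[Chen(2023)]{chen}
Chen WK (2023) A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351

\bibitem[Chernozhukov et~al.(2015)]{cck}
Chernozhukov V, Chetverikov D, Kato K (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab Theory Related Fields 162:47--70

\bibitem[Dembo and Zeitouni(1998)]{dz}
Dembo A, Zeitouni O (1998) Large Deviations Techniques and Applications, 2nd edn. Springer, New York

\bibitem[Ding et~al.(2015)]{dez}
Ding J, Eldan R, Zhai A (2015) On multiple peaks and moderate deviations for the supremum of a Gaussian field. Ann Probab 43:3468--3493

\bibitem[Ehrhard(1983)]{ehrhard}
Ehrhard A (1983) Sym\'etrisation dans l'espace de Gauss. Math Scand 53:281--301

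\bibitem[Fox and Sudakov(2011)]{foxsudakov}
Fox J, Sudakov B (2011) Dependent random choice. Random Structures Algorithms 38:68--99

\bibitem[Gao and Stoev(2020)]{gaostoev}
Gao Z, Stoev S (2020) Fundamental limits of exact support recovery in high dimensions. Bernoulli 26:2605--2638

\bibitem[Gnedenko(1943)]{gnedenko}
Gnedenko B (1943) Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. Ann of Math 44:423--453

\bibitem[Ho and McCormick(1999)]{homccormick}
Ho HC, McCormick WP (1999) Asymptotic distribution of sum and maximum for Gaussian processes. J Appl Probab 36:1031--1044

\bibitem[Kartsioukas et~al.(2019)]{kgs}
Kartsioukas R, Gao Z, Stoev S (2019) On the rate of concentration of maxima in Gaussian arrays. arXiv:1910.04259

\bibitem[Kwapie\'n(1994)]{kwapien}
Kwapie\'n S (1994) A remark on the median and the expectation of convex functions of Gaussian vectors. In: Probability in Banach Spaces 9, Birkh\"auser, Boston, pp 271--272

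\bibitem[Li and Muirhead(2026)]{limuirhead}
Li J, Muirhead S (2026) The maximum of a strongly correlated Gaussian process. arXiv:2605.20700

\bibitem[Lopes and Yao(2018)]{lopesyao}
Lopes ME, Yao J (2018) A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. arXiv:1809.08539

\bibitem[Meyer and Woodroofe(2000)]{meyer}
Meyer M, Woodroofe M (2000) On the degrees of freedom in shape-restricted regression. Ann Statist 28:1083--1104

\bibitem[Mittal and Ylvisaker(1975)]{mittal}
Mittal Y, Ylvisaker D (1975) Limit distributions for the maxima of stationary Gaussian processes. Stochastic Process Appl 3:1--18

\bibitem[Paouris and Valettas(2018)]{paouris}
Paouris G, Valettas P (2018) A Gaussian small deviation inequality for convex functions. Ann Probab 46:1441--1454

\bibitem[Shen(2027)]{shen}
Shen S (2027) Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832

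\bibitem[\v{S}id\'ak(1967)]{sidak}
\v{S}id\'ak Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J Amer Statist Assoc 62:626--633

\bibitem[Tanguy(2015)]{tanguy}
Tanguy K (2015) Some superconcentration inequalities for extrema of stationary Gaussian processes. Statist Probab Lett 106:239--246

\end{thebibliography}
\end{document}
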